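# NEAR-OPTIMAL BEST-LLM IDENTIFICATION VIA MULTILEVEL PAIRWISE PREFERENCE ELICITATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A practitioner choosing among $K$ Large Language Models (LLMs) can ask an annotator to compare any two of them on any prompt from a fixed pool. Dueling-bandit methods leave the prompt to chance and need order $K/\varepsilon^2$ labels to find an $\varepsilon$-best model. How much is the choice of prompt worth? We answer this question, up to logarithmic factors, for Bradley-Terry annotators whose unknown model-by-prompt score matrix has rank $r$. If $\nu$ bounds the average standard deviation of a judgment given its prompt, the optimal number of labels is

$$\widetilde\Theta\left(\min\left\{\frac{K}{\varepsilon^2},\ \frac{r}{\varepsilon^2}+\frac{K\sqrt r}{\varepsilon}+\frac{K\nu^2}{\varepsilon^2}\right\}\right).$$

The rate holds both for the full-pool Bradley-Terry winner and for the von Neumann winner. It requires no bound on the scores, the heterogeneity, or the pool size. We attain it with MAPS (Multilevel Adaptive Preference Sampling), which knows neither $r$ nor $\nu$ and remains correct for arbitrary annotators. We also show that a near-optimal learner must be able to spend nearly $K$ labels on a single prompt.

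## 1 INTRODUCTION

Selecting an LLM for an application usually requires preference labels on prompts from that application, and these labels are expensive. Anonymous (2026) formalized the task as active elicitation: the learner repeatedly picks two models and one prompt, observes which response is preferred, and finally recommends a model. The choice of prompt is what separates this protocol from a dueling bandit. This raises a basic question: *How many labels can be saved by choosing the prompt, and how should labels be spread over the pool?*

Their algorithm, TOPS, chooses prompts by response dissimilarity and fits a single pooled Bradley-Terry (BT) model. Its analysis treats variation across prompts as a bias, and it requires every score gap to exceed a threshold that grows with $K$ and with this variation. The analysis does not show that choosing prompts reduces the number of labels.

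In this work, we show that the saving can be a factor of nearly $K$, and we determine its size. Our key contributions are as follows:

- We determine the label complexity for low-rank heterogeneous BT annotators, up to logarithmic factors, jointly in $K$, $r$, $\nu$ and $\varepsilon$ (Theorem 5.1). At order $1/\varepsilon^2$, variation across prompts is paid for $r$ times. Only annotator noise is paid for $K$ times.
- We propose MAPS, whose answer is valid for every annotator and whose cost adapts to the best low-rank approximation (Theorem 5.2). A polynomial-time variant attains the same bound on pools made of $r$ unlabeled prompt categories (Theorem 5.3).
- We prove that learners who ignore the prompt need $\Omega(K/\varepsilon^2)$ labels even with constant rank and no noise. Capping the labels per prompt also costs a polynomial factor (Theorem 5.4).

## 2 RELATED WORK

**Best-Arm Identification from Pairwise Comparisons** Without prompts, the Borda winner can be identified with about $\sum_i\Delta_i^{-2}$ comparisons, where the $\Delta_i$ are Borda gaps (Jamieson et al., 2015; Heckel et al., 2019). An approximate von Neumann winner takes $\widetilde O(K/\varepsilon^2)$ (Dudík et al., 2015). Saad et al. (2023) query several arms on one sample and adapt to the variances of their differences. Ghoshal & Saha (2022) obtain rank-dependent rates for block-structured random utilities, but need feedback on subsets larger than pairs. We use only pairs and allow any low-rank score matrix.

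**Low-Rank Evaluation of LLMs** Zhou et al. (2025) guide pointwise evaluation with a low-rank fit. Closest to our work, Tolochinsky et al. (2026) and Fisch et al. (2026) use low-rank imputations as control variates, which keeps inference valid when the fit is wrong. We share this principle. Their guarantees are stated in terms of the quality of the imputations. We account for the labels needed to learn the imputations and prove matching lower bounds. Li et al. (2026) recover task-specific BT scores from passive comparisons, assuming incoherence and bounded scores, at a cost that grows with the number of tasks.

**Prompt Selection and Reuse** Basu Roy Chowdhury et al. (2026) accelerate the test for one model pair using predicted per-prompt preferences. Aiyer & Shao (2026) repeat a comparison within a context a random number of times to estimate average latent utility, at total cost $\widetilde O(K/\varepsilon^2)$. We reuse a prompt across *different* pairs to share information between models.

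**Techniques** Our estimator is a randomized multilevel Monte Carlo estimator (Giles, 2008; Rhee & Glynn, 2015). We combine it with prediction with a reject option (Chow, 1970), exponential weights and exponential loss (Freund & Schapire, 1997), betting confidence bounds (Waudby-Smith & Ramdas, 2024), and sampled self-play (Grigoriadis & Khachiyan, 1995). The use of sign patterns follows Alon et al. (1985) and Srebro et al. (2004). Our efficient forecaster adapts matrix Winnow (Tsuda et al., 2005; Herbster et al., 2016). The lower bounds borrow a geometric scaling from Kane et al. (2017) and a point-line grid from Elekes (2002).

## 3 PROBLEM SETUP

**Pairwise Preference Oracle** There are $K\ge2$ models and $N$ prompts. An *annotator* is an array of probabilities with $p_{ijn}+p_{jin}=1$. Querying $(i,j,n)$ returns a fresh label, which is $+1$ with probability $p_{ijn}$ and $-1$ otherwise. A self-comparison is a fair coin. A fixed cache of judgments is the case $p_{ijn}\in\{0,1\}$ for $i\ne j$. Queries may be adaptive, and $\mathbb E_n$ denotes the average over the pool.

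**Notions of the Best Model** Define the margins and Borda scores

$$A_{ij}=\mathbb E_n[2p_{ijn}-1],\qquad b_i=\frac1K\sum_jA_{ij}.$$

Model $i$ is an *$\varepsilon$-Borda winner* if $b_i\ge\max_jb_j-\varepsilon$. A finite BT fit to the full pool orders the models by $b_i$ (Anonymous, 2026, proof of Corollary D.0.1), so the Borda winner is the full-pool BT winner.

A distribution $\pi$ over models is an *$\varepsilon$-von Neumann winner* if $\max_i(A\pi)_i\le\varepsilon$. If some model beats all others by margins above $2\varepsilon$, then any such $\pi$ gives it mass above $1/2$. This target therefore also identifies Condorcet winners.

**Notation** We write $\sigma(z)=1/(1+e^{-z})$. The symbol $\widetilde O$ hides a fixed power of $\log(K/(\varepsilon\delta))$, where $\varepsilon\le1$ and $\delta\le1/2$ is the failure probability. It hides no dependence on $N$ or on the scores.

## 4 METHODS

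MAPS rests on three intuitions:

1. The effect of a prompt is shared by all models, so a few comparisons on that prompt predict the rest.
2. Rough predictions on many prompts can be corrected by finer predictions on fewer prompts.
3. A comparison that is hard to predict should be queried, if its model matters enough.

**Forecasters That May Ask** A forecaster works on an array of $k\times h$ cells. In each trial it receives a cell and a price $c\ge k^{-2}$. It answers $+1$ or $-1$, or it may *ask* if $c\le1$. It then sees the label. It loses $1$ for a wrong sign, $c$ for asking, and $0$ otherwise. Its answer may be random, but its state depends only on past cells, prices and labels. Lemmas A.1 and A.2 give the two forecasters we use.

**Runs** MAPS takes a set $S$ of $k\ge2$ models, with $S=[K]$ unless stated otherwise, and a mode (Borda or von Neumann). Let $\Lambda=C_0\log(K/\delta)$ for a large universal constant $C_0$. Let $H$ be the least power of $4$ with $\sqrt H\ge3\Lambda/\varepsilon$, and put $\eta=H^{-1/2}$.

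A *run* has $H$ rounds and an integer *effort* $m\ge\max\{1,16k/\sqrt H\}$. Let $L\ge0$ be the least integer with $m2^L\ge k$. Each level $\ell<L$ has its own forecaster. Its rows are the models in $S$, and its columns are the rounds that reach level $\ell$. It restarts after every $h_\ell=H2^{-\ell}$ such rounds.

**One Round** The run keeps weights $w_i$, initially $1$. In round $t$, let $\pi_t$ be the normalized weights. Draw a uniform prompt $n_t$ and an opponent $j_t$. The opponent is uniform on $[K]$ in Borda mode and has law $\pi_t$ in von Neumann mode. Let $y_{t,i}$ be the label of $(i,j_t,n_t)$. It is queried only if needed, and at most once in the round.

Draw an independent depth $G_t\in\{0,\dots,L\}$ with $\Pr(G_t\ge\ell)=2^{-\ell}$. For each $\ell\le G_t$ with $\ell<L$, give model $i$ the price $1/(m4^\ell\pi_{t,i})$ and do the following:

1. Draw $m2^\ell$ models independently from $\pi_t$. Query their labels and present them as successive trials to forecaster $\ell$.
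2. Choose one of these trials uniformly, and take a copy of the forecaster's state just before it.
3. Obtain this copy's answer for every $i\in S$. Let $f_{t,\ell,i}$ be the answered sign, or the queried label $y_{t,i}$ if it asks.

If $G_t=L$, query all $k$ labels and set $f_{t,L}=y_t$. Then form

$$\hat y_t=f_{t,0}+\sum_{\ell=1}^{G_t}2^\ell(f_{t,\ell}-f_{t,\ell-1}).\tag{1}$$

Our parameters give $2^L\le\sqrt H/8$, so $|\eta\hat y_{t,i}|\le\eta2^{L+2}\le1/2$. Divide $w_i$ by $1-\eta^2\hat y_{t,i}^2$ in Borda mode, which favors poorly predicted models. Divide it by $1-\eta\hat y_{t,i}$ in von Neumann mode, which favors strong models.

**Certification** A run is abandoned if it would exceed $4(8L+1)mH$ queries. It is *accepted* if it finishes with $\log\sum_iw_i\le\Lambda$. In von Neumann mode, an accepted run outputs $\bar\pi=H^{-1}\sum_t\pi_t$. In Borda mode, it outputs the following scores and their maximizer:

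$$U_i=\eta\Big(\Lambda-\sum_t\log(1-\eta\hat y_{t,i})\Big).$$

**Choosing the Effort** MAPS tries the admissible powers of two for $m$ in increasing order, up to the first with $m\ge k$. It makes $\lceil\log_2(2/\delta)\rceil$ independent runs at each effort and stops at the first accepted run. If none is accepted, its output is arbitrary.

## 5 THEORY

**Assumption 5.1 (Low-Rank Heterogeneous BT Model).** We have $p_{ijn}=\sigma(s_{in}-s_{jn})$ for a matrix $s\in\mathbb R^{K\times N}$ of rank at most $r$, or $p$ is a limit of such arrays. For all $i\ne j$,
$$\mathbb E_n\Big[2\sqrt{p_{ijn}(1-p_{ijn})}\Big]\le\nu.$$

Limits are included to cover deterministic judges, which have $\nu=0$. Every heterogeneous BT annotator satisfies the assumption with $r=K$ and $\nu=1$.

**Theorem 5.1 (Label Complexity).** Let $r\ge6$, $\nu\in[0,1]$ and $\varepsilon\le1/12$. Let $T^\star$ be the least budget with which, for every pool size, some learner finds an $\varepsilon$-Borda winner with probability at least $0.9$ for all annotators satisfying Assumption 5.1. Then, for a universal $c_0>0$,

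$$c_0\,\mathcal T\le T^\star\le\widetilde O(\mathcal T),\qquad \mathcal T=\min\left\{\frac K{\varepsilon^2},\ \frac r{\varepsilon^2}+\frac{K\sqrt r}\varepsilon+\frac{K\nu^2}{\varepsilon^2}\right\}.$$

The same bounds hold for finding an $\varepsilon$-von Neumann winner.

The three terms pay for averaging over prompts, learning the unknown model factors, and annotator noise. When $\mathcal T<K/\varepsilon^2$, the saving over the dueling-bandit rate is about $\min\{K/r,\ 1/(\varepsilon\sqrt r),\ 1/\nu^2\}$.

Real annotators are not exactly low rank, so we next drop the assumption. A *working model* is a real array $z_{ijn}$ with $z_{iin}=0$. It has *rank $r$* if $z_{ijn}=g(s_{in}-s_{jn})$ for a matrix $s$ of rank at most $r$ and a nondecreasing function $g$. We measure its fit by the exponential losses

$$\lambda_{ij}=\mathbb E_n\big[p_{ijn}e^{-z_{ijn}/2}+(1-p_{ijn})e^{z_{ijn}/2}\big],\qquad\lambda_i=\frac1K\sum_j\lambda_{ij},\qquad\Gamma^2=\max_j\sum_i\lambda_{ij}^2.$$

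**Theorem 5.2 (Guarantee for Arbitrary Annotators).** Fix any annotator and any working model of rank $r\ge1$. Neither is known to the learner.

(i) With probability at least $1-\delta$, MAPS returns an $\varepsilon$-Borda or $\varepsilon$-von Neumann winner, according to its mode, using
$$\widetilde O\left(\frac{r+\Gamma^2}{\varepsilon^2}+\frac{K\sqrt r}\varepsilon\right)\text{ queries.}$$

(ii) Suppose $b_1>b_2\ge\dots\ge b_K$. Put $\Delta_i=b_1-b_i$ for $i\ge2$ and $\Delta_1=\Delta_2$. With probability at least $1-\delta$, MAPS with successive elimination (Appendix A.3) returns model $1$ using
$$\widetilde O\left(\sum_{i\le\min\{r,K\}}\frac1{\Delta_i^2}+\sum_{i=1}^K\Big(\frac{\sqrt r}{\Delta_i}+\frac{\lambda_i^2}{\Delta_i^2}\Big)\right)\text{ queries,}$$
where $\Delta_2/2$ replaces $\varepsilon$ inside the logarithms.

The choice $z=0$ has $\lambda_{ij}=1$, so MAPS always matches the rates $K/\varepsilon^2$ and $\sum_i\Delta_i^{-2}$ up to logarithms. With a good fit, only the top $r$ models pay the full inverse squared gap.

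The theorem also covers corruption. Clipping the true logits to $[-\tau,\tau]$ adds at most $e^{-\tau/2}$ to each loss. Suppose an annotator satisfying Assumption 5.1 is altered arbitrarily on a fraction $\xi$ of the prompts for each pair. Then $\tau=\log(1/\xi)$ gives $\lambda_{ij}\le\nu+2\sqrt\xi$ for $i\ne j$, and the extra cost is $\widetilde O(K\xi/\varepsilon^2)$.

The forecaster behind Theorem 5.2 enumerates sign patterns. For an efficient version, say that $z$ has *norm $R$* if $z_{ijn}=\langle u_i,v_{jn}\rangle$ for vectors of any dimension with squared lengths at most $R$.

**Theorem 5.3 (Polynomial Time).** Given $R\ge1$, a variant of MAPS runs in time polynomial in $K$, $1/\varepsilon$ and $\log(1/\delta)$. It satisfies Theorem 5.2 for every working model of norm $R$, with $r=\lceil R^2\rceil$. In particular, suppose Assumption 5.1 holds and the prompts fall into $r$ unlabeled categories, with identical preferences within each category. Given $r$, this variant finds either winner with $\widetilde O(\mathcal T)$ queries.

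Finally, the gain requires reusing prompts, sometimes heavily. Call a learner *prompt-blind* if each prompt is drawn independently and uniformly after the pair is chosen, and the learner uses only pairs and labels. Dueling-bandit algorithms are prompt-blind. So is the analyzed variant of TOPS when its dissimilarities are constant.

**Theorem 5.4 (Necessity of Prompt Reuse).** Let $\varepsilon\le1/12$. Suppose a learner with budget $T$ finds an $\varepsilon$-Borda or $\varepsilon$-von Neumann winner with probability at least $0.9$ on every pool satisfying Assumption 5.1 with $\nu=0$.

(i) If $r\ge4$ and the learner is prompt-blind, then $T\ge K/(100\varepsilon^2)$.

(ii) If $r\ge30$ and the learner makes at most $D$ queries per prompt, then $T\ge\lfloor(K/(4D))^{1/3}\rfloor/(100\varepsilon^2)$.

For example, take $r=30$, $\nu=0$ and $\varepsilon=1/K$. The optimal budget is $\widetilde\Theta(K^2)$, whereas prompt-blind learners need $\Omega(K^3)$. Coming within logarithmic factors of the optimum requires $D\ge K/\mathrm{polylog}\,K$. All proofs are in Appendices A and B.

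## 6 CONCLUSION

We determined, up to logarithmic factors, how many pairwise labels identify the best LLM on a low-rank prompt pool. An optimal design labels many prompts lightly and a geometrically shrinking number of prompts more heavily.

**Limitations** First, this work is theoretical. We have not optimized constants or logarithms, and we make no claim of gains at small $K$. Second, the algorithm for general rank takes exponential time, and we do not know whether this is necessary. Third, we assume binary labels without ties. Finally, our targets are defined by win rates, and they can differ from the model with the highest average latent score.

## A PROOFS OF THE UPPER BOUNDS

### A.1 ANALYSIS SETUP

Fix a working model $z$. Between two restarts, a forecaster sees at most $h\le H$ columns $(j_t,n_t)$. These induce the array with entries $z_{ij_tn_t}$, which we pad with zero columns. We say the forecaster has *complexity* $\rho\ge1$ if, for every such array and every sequence of trials,

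$$\sum_{\text{trials}}\text{expected loss}\ \le\ 3\sum_{\text{trials}}\sqrt c\,e^{-yz/2}+\rho(k+h).\tag{2}$$

Here $c$, $y$ and $z$ are the price, label and array entry of the trial. The expectation is only over the forecaster's answer. Since (2) holds for every sequence, it also holds when columns and prices are chosen adaptively.

We analyze each run as if it were never abandoned, and write $\mathcal F_t$ for its history through round $t$. Put $\Gamma_S^2=\sum_{i\in S}\lambda_i^2$ in Borda mode and $\Gamma_S=\Gamma$ in von Neumann mode. Jensen's inequality gives $\Gamma_S\le\Gamma$ in both modes.

### A.2 SHARED LEMMAS

**Lemma A.1 (Low-Rank Forecaster).** A single forecaster has complexity $O(r\log^2(KH))$ for every $r\ge1$ and every working model of rank $r$.

*Proof.* The induced array has the form $g(M)$ with $\operatorname{rank}M\le r+1$. Associate an expert with each array of this form. At a price $c\le1$, let $\tau=\lfloor\log(1/c)\rfloor$. The expert asks if $|z|\le\tau$ and otherwise answers the sign of $z$. At a price $c>1$, it answers $+1$ exactly when $z>0$.

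The expert's loss is at most $\sqrt{ec}\,e^{-yz/2}$ in every case:

- If it asks, then $c\le\sqrt c\,e^{-\tau/2}\le\sqrt c\,e^{-yz/2}$.
- If it errs at $c\le1$, then $-yz>\tau>\log(1/c)-1$.
- If it errs at $c>1$, then $-yz\ge0$.

The expert is determined by the sets $\{z>\tau\}$ and $\{z<-\tau\}$ for integers $0\le\tau\le2\log k$. Because $g$ is monotone, each set is $\{M>\theta\}$ or $\{M<\theta\}$ for some $\theta$ distinct from all entries of $M$. It is therefore described by a strict sign pattern of a matrix of rank at most $r+2$.

Warren (1968) shows that $q$ polynomials of degree at most two in $v\le q$ real variables have at most $(8eq/v)^v$ strict sign patterns. If $v>q$, there are at most $2^v$. Apply this to a matrix factorization, with $q=kh$ and $v=(r+2)(k+h)$. The number $E_r$ of distinct experts satisfies

$$\log E_r\le(4\log k+2)(r+2)(k+h)\log(8ekh).$$

Give each expert of the $r$th family initial weight $2^{-r}/E_r$. Follow an expert drawn in proportion to its weight, and multiply each weight by $e^{-\text{loss}}$ after each trial. Since $e^{-x}\le1-(1-e^{-1})x$ on $[0,1]$, comparing the final total weight with that of one expert gives

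$$(1-e^{-1})\sum\text{expected loss}\le\sum\text{expert's loss}+\log(2^rE_r).$$

As $\sqrt e/(1-e^{-1})<3$, this proves (2). □

**Lemma A.2 (Efficient Forecaster).** Given $R\ge1$, a forecaster that uses one eigendecomposition of size $k+h$ per trial has complexity $R(R+2\log K)\log(K+H)$ for every working model of norm $R$.

*Proof.* Maintain a positive definite matrix $X$ of size $k+h$, initially $RI$. For cell $(i,t)$ and price $c$, set

$$x=(e_i+e_{k+t})/\sqrt2,\qquad\hat z=x^\top Xx-R,\qquad\tau=\max\{0,\log(1/c)\}.$$

Ask if $c\le1$ and $|\hat z|\le\tau$. Otherwise answer $+1$ exactly when $\hat z>0$. Let $\gamma=1/(R+2\log k)$ and $\beta=\gamma\cdot\text{loss}$, and add $\beta y\,xx^\top$ to $\log X$.

Extend the vectors representing the array by mutually orthogonal components, so that all have squared length $R$. Their Gram matrix $P$ has trace $R(k+h)$ and satisfies $x^\top Px=R+z$. The relative entropy
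$$\Phi=\operatorname{tr}(P\log P-P\log X-P+X)$$
is nonnegative, and it is initially at most $R(k+h)\log(k+h)$.

By the Golden–Thompson inequality $\operatorname{tr}e^{B+B'}\le\operatorname{tr}(e^Be^{B'})$ for symmetric matrices, a trial increases $\operatorname{tr}X$ by at most $(e^{\beta y}-1)(R+\hat z)\le(\beta y+\beta^2)(R+\hat z)$. Hence $\Phi$ decreases by at least

$$\beta\,[\,yz-y\hat z-\beta(R+\hat z)\,].$$

Note that $\gamma(R+\tau)\le1$. After an ask, $|\hat z|\le\tau$, so the bracket is at least $yz-\tau-1$. After an error, $-y\hat z=|\hat z|\ge\tau$, so it is at least $yz+\tau-1$. Now use $u-1\ge1-2e^{-u/2}$. For an ask we have $ce^{\tau/2}=\sqrt c$, and for an error we have $e^{-\tau/2}\le\sqrt c$. In both cases the decrease is at least
$$\gamma\big(\text{loss}-2\sqrt c\,e^{-yz/2}\big).$$
This also holds when the loss is zero. Summing over trials proves (2). □

**Lemma A.3 (Variance and Cost of a Run).** The mean $\mathbb E[\hat y_{t,i}\mid\mathcal F_{t-1}]$ equals $b_i$ in Borda mode and $(A\pi_t)_i$ in von Neumann mode. Suppose further that

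$$m\ge k\qquad\text{or}\qquad m\ge\max\big\{\Gamma_S^2,\ \rho,\ k\sqrt{\rho/H}\big\}.\tag{3}$$

Then $V=\sum_t\sum_i\pi_{t,i}\hat y_{t,i}^2$ satisfies $\mathbb EV\le(1+28L)H$, and the expected number of queries is at most $(8L+1)mH$.

*Proof.* In every round, define $f_{t,\ell}$ for all $\ell$ as the vector that would be produced if level $\ell$ were reached. Given $\mathcal F_{t-1}$, these vectors and $y_t$ are jointly independent of $G_t$. With $\kappa_\ell=2^\ell\mathbf 1\{G_t\ge\ell\}$, summation by parts in (1) gives

$$\hat y_t-y_t=\sum_{\ell<L}(\kappa_\ell-\kappa_{\ell+1})(f_{t,\ell}-y_t).$$

The sequence $\kappa_\ell$ is a martingale, and $\mathbb E(\kappa_{\ell+1}-\kappa_\ell)^2=2^\ell$. Averaging over $G_t$ alone therefore gives

$$\mathbb E_{G_t}\hat y_{t,i}=y_{t,i},\qquad\mathbb E_{G_t}\hat y_{t,i}^2=1+4\sum_{\ell<L}2^\ell\mathbf 1\{f_{t,\ell,i}\ne y_{t,i}\}.\tag{4}$$

This proves the claim about means. If $m\ge k$, then $L=0$ and the other claims are immediate.

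Otherwise fix $\ell<L$. Let $a_{t,\ell}$ be the number of asks made in forming $f_{t,\ell}$, and set

$$D_{t,\ell}=\sum_i\pi_{t,i}\mathbf 1\{f_{t,\ell,i}\ne y_{t,i}\}+\frac{a_{t,\ell}}{m4^\ell},\qquad X_\ell=\sum_t\mathbb ED_{t,\ell}.$$

Each trial's model is drawn from $\pi_t$ independently of the state preceding it. By the choice of prices, $\mathbb ED_{t,\ell}$ is thus the expected loss on a uniformly chosen one of the $m2^\ell$ trials. These trials take place with probability $2^{-\ell}$, so the expected total loss at level $\ell$ is $mX_\ell$.

We now bound the right side of (2) in expectation. There are $mH$ trials on average. By Cauchy–Schwarz, the mean of $\sqrt c\,e^{-yz/2}$ for one trial, given $\mathcal F_{t-1}$, is

$$\frac1{2^\ell\sqrt m}\sum_i\sqrt{\pi_{t,i}}\;\mathbb E[\lambda_{ij_t}\mid\mathcal F_{t-1}]\le\frac{\Gamma_S}{2^\ell\sqrt m}.$$

On average $h_\ell$ rounds reach level $\ell$, so the forecaster is started at most twice in expectation. Hence
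$$mX_\ell\le3H\sqrt m\,2^{-\ell}\Gamma_S+2\rho(k+H2^{-\ell}).$$
Since $2^\ell<k/m$, condition (3) gives

$$2^\ell X_\ell\le\frac{3H\Gamma_S}{\sqrt m}+\frac{2\rho k^2}{m^2}+\frac{2\rho H}m\le7H.$$

Together with (4), this bounds $\mathbb EV$. In expectation, level $\ell$ spends at most $mH$ queries on trials and at most $2^{-\ell}m4^\ell X_\ell\le7mH$ on asks. Level $L$ spends at most $kH2^{-L}\le mH$. □

**Lemma A.4 (Correctness and Stopping).** With probability at least $1-\delta$, MAPS accepts a run after

$$\widetilde O\left(\min\left\{\frac k{\varepsilon^2},\ \frac{\rho+\Gamma_S^2}{\varepsilon^2}+\frac{k\sqrt\rho}\varepsilon\right\}\right)\tag{5}$$

queries, and its output is valid. Validity means $b_i\le U_i\le b_i+\varepsilon$ for all $i\in S$ in Borda mode, and $\max_i(A\bar\pi)_i\le\varepsilon$ in von Neumann mode.

*Proof.* *Validity.* Let $\mu_{t,i}=\mathbb E[\hat y_{t,i}\mid\mathcal F_{t-1}]$ and $\zeta\in\{\pm1\}$. Since $(1-x)e^x\le1$, the nonnegative product $\prod_t(1-\zeta\eta\hat y_{t,i})e^{\zeta\eta\mu_{t,i}}$ has mean at most one. By Markov's inequality, except with probability $e^{-\Lambda}$,

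$$\frac\zeta H\sum_t\mu_{t,i}\le\eta\Big(\Lambda-\sum_t\log(1-\zeta\eta\hat y_{t,i})\Big).\tag{6}$$

There are $O(\log K\log(1/\delta))$ runs. For large $C_0$, inequality (6) therefore holds for all runs, models and signs with probability at least $1-\delta/2$.

Consider an accepted run, so that every final weight has $\log w_i\le\Lambda$. In von Neumann mode, (6) gives $(A\bar\pi)_i\le\eta(\Lambda+\log w_i)\le\varepsilon$. In Borda mode, its two signs give
$$0\le U_i-b_i\le\eta(2\Lambda+\log w_i)\le\varepsilon.$$
This argument uses no property of the forecasters.

*Stopping.* Suppose (3) holds, and let $W$ be the final total weight. For $|x|\le1/2$, we have $(1-x^2)^{-1}\le1+2x^2$ and $(1-x)^{-1}\le1+x+2x^2$. Therefore

$$\log W\le\log K+\eta|Z|+2\eta^2V,$$

where $Z=0$ in Borda mode and $Z=\sum_t\langle\pi_t,\hat y_t\rangle$ in von Neumann mode. In the latter case $Z$ is a martingale sum, because $\pi_t^\top A\pi_t=0$. Hence $\mathbb EZ^2\le\mathbb EV$.

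The right side above is nonnegative. By Lemma A.3, its mean is at most $\log K+3(1+28L)$, which is at most $\Lambda/4$ for large $C_0$. By Markov's inequality, the weight test and the query cap each fail with probability at most $1/4$. So each run satisfying (3) is accepted with probability at least $1/2$.

Let $m^\star$ be the first effort tried that satisfies (3). Except with probability $\delta/2$, MAPS stops no later than this effort, having used $\widetilde O(m^\star H)$ queries. Finally,
$$m^\star\le2\min\big\{k,\ \max\{\Gamma_S^2,\ \rho,\ 16k\sqrt{\rho/H}\}\big\}$$
and $H=\widetilde O(\varepsilon^{-2})$, which gives (5). □

### A.3 PROOF OF THEOREM 5.2 AND THE UPPER BOUND IN THEOREM 5.1

Part (i) follows from Lemmas A.1 and A.4 with $S=[K]$.

For part (ii), start with $S=[K]$. In phase $q=1,2,\dots$, run Borda mode on $S$ with accuracy $\varepsilon_q=2^{-q}$ and failure probability $\delta/(2q^2)$. Remove each $i$ with $U_i<\max_{j\in S}U_j-\varepsilon_q$, and stop when one model remains.

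With probability at least $1-\delta$, Lemma A.4 holds in every phase. Model $1$ is then never removed, and every survivor of phase $q$ has $b_1-b_i\le2\varepsilon_q$. Thus model $i$ takes part in phase $q$ only if $\Delta_i\le4\varepsilon_q$. This includes $i=1$, since a phase needs two models. By (5), phase $q$ costs

$$\widetilde O\Bigg(\sum_{i:\ \Delta_i\le4\varepsilon_q}\Big(\frac{\mathbf 1\{i\le r\}+\lambda_i^2}{\varepsilon_q^2}+\frac{\sqrt r}{\varepsilon_q}\Big)\Bigg).$$

Here we use the first term of the minimum when $|S|\le r$ and the second otherwise. Summing the geometric series over $q$ proves (ii).

Under Assumption 5.1, take $z_{ijn}=s_{in}-s_{jn}$. Then $pe^{-z/2}+(1-p)e^{z/2}=2\sqrt{p(1-p)}$, so $\Gamma^2\le1+K\nu^2$. If $p$ is a limit, the losses of the approximating logits converge to the same values, and one of these working models has $\Gamma^2\le2+K\nu^2$. Running MAPS with $\delta=0.1$ and cutting it off at the budget (5) proves the upper bound in Theorem 5.1. □

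### A.4 PROOF OF THEOREM 5.3

Replace Lemma A.1 by Lemma A.2 in Appendix A.3. There are polynomially many trials, each on a matrix of size at most $K+H$. This proves the first claim.

Now suppose there are $r$ categories, and let $z$ be the true logits clipped to $[-\log K,\log K]$. Then $\lambda_{ij}\le\nu+K^{-1/2}$ for $i\ne j$, so $\Gamma^2\le3+2K\nu^2$.

Within each category, order the models so that $z_{ijn}$ is nondecreasing in the position of $i$ for every $j$. For a limiting annotator, use an order that recurs along the approximating sequence. Let $d=\lceil\log_2K\rceil+1$. Let $u_i$ be the indicator vector of the pairs (category, dyadic interval containing the position of $i$), so $\|u_i\|^2=rd$.

As a function of $i$, the value $z_{ijn}$ is a combination of indicators of final segments of the order, with total absolute coefficient at most $3\log K$. Each segment is a disjoint union of at most $d$ dyadic intervals. Hence $z_{ijn}=\langle u_i,v_{jn}\rangle$ with $\|v_{jn}\|\le3\sqrt d\log K$. After rescaling, $z$ has norm $R=3d\sqrt r\log K$. Thus $\rho=\widetilde O(r)$, and (5) is $\widetilde O(\mathcal T)$. □

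## B PROOFS OF THE LOWER BOUNDS

Call model $i$ *dominant* if $A_{ij}>2\varepsilon$ and $b_i-b_j>2\varepsilon$ for all $j\ne i$. A correct output for either target identifies a dominant model. It therefore suffices to bound the cost of naming one. The *sign rank* of a matrix $Y$ with entries $\pm1$ is the least rank of a real matrix with these strict signs.

### B.1 SHARED LEMMAS

**Lemma B.1 (Embedding).** Let $Y\in\{\pm1\}^{K\times n}$ have sign rank $d$ and row means $\mu_i$. There is an annotator on $2n$ prompts, satisfying Assumption 5.1 with $r=2d$ and $\nu=0$, for which $A_{ij}=b_i-b_j=(\mu_i-\mu_j)/2$. Each query with $i\ne j$ reveals exactly one entry of $Y$.

*Proof.* Let $M$ have rank $d$ and signs $Y$. For each column $x$, create one prompt with scores $B^iM_{ix}$ and one with scores $B^{K+1-i}M_{ix}$. Scaling rows preserves rank, so the score matrix has rank at most $2d$. Let $B\to\infty$. For $i>j$, the labels on the two prompts become $Y_{ix}$ and $-Y_{jx}$. □

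**Lemma B.2 (Planted Row).** Let $2\le k\le K$ and $1\le d\le1/(12\varepsilon)$ be integers, and put $n=\lfloor d/(3\varepsilon)\rfloor$. Under $P_0$, each of the first $k$ rows of $Y$ has $d^2-1$ entries $+1$, placed uniformly and independently across rows. All other entries are $-1$. Under $P_i$, for $i\le k$, row $i$ has $d$ more entries $+1$. Then $i$ is dominant under $P_i$. A learner that names $i$ with probability at least $0.9$ under each $P_i$ needs $T\ge kd/(2000\varepsilon)$.

*Proof.* Dominance follows from $\mu_i-\mu_j\ge2d/n\ge6\varepsilon$. Put $w=d^2-1$ and $q=\lfloor n/100\rfloor$. Note that $n\ge4d^2\ge2(w+d)$ and $n\ge d/(4\varepsilon)$.

By exchangeability, the successive new entries read from row $i$ are draws without replacement, whichever positions are chosen. Under $P_0$, let $Z_j$ be the number of unread entries $+1$ after $j<q$ draws. Vandermonde's identity gives

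$$\mathbb E\frac1{Z_j+1}=\sum_{u\ge0}\frac{\binom{w+1}{u+1}\binom{n-w}{n-j-u}}{(w+1)\binom n{n-j}}\le\frac{n+1}{(w+1)(n-j+1)}\le\frac2{d^2}.$$

The next draw is $+1$ with probability $Z_j/(n-j)$ under $P_0$, and with probability $(Z_j+d)/(n-j)$ under $P_i$. Bounding the Kullback–Leibler (KL) divergence by the chi-squared divergence, this draw contributes at most

$$\mathbb E\frac{d^2}{(Z_j+d)(n-j-Z_j-d)}\le\frac6n.$$

By Pinsker's inequality, the two laws of the first $q$ draws are within total variation distance $\sqrt{0.03}<0.2$.

Let $E_i$ be the event that the learner names $i$ or reads more than $q$ entries of row $i$. It depends on row $i$ only through these $q$ draws, so $P_0(E_i)\ge0.7$. Summing over $i$ gives $0.7k\le1+T/(q+1)$. Since $k\ge2$, we obtain $T\ge0.2k(q+1)\ge kn/500$. □

**Lemma B.3 (Planted Coin).** Suppose that under $P_i$, for $i\in[K]$, a label involving model $i$ has conditional mean at most $\beta\le1/2$ in absolute value, and all other labels are fair coins. A learner that names $i$ with probability at least $0.9$ under each $P_i$ needs $T\ge0.16K/\beta^2$.

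*Proof.* Let $P_0$ make all labels fair. A query involving $i$ contributes at most $-\frac12\log(1-\beta^2)\le\beta^2$ to $\mathrm{KL}(P_0\|P_i)$. Each query involves two models, so the average divergence over $i$ is at most $2T\beta^2/K$. The average total variation distance is at least $0.9-1/K\ge0.4$. Pinsker's and Jensen's inequalities give $0.16\le T\beta^2/K$. □

### B.2 PROOF OF THE LOWER BOUND IN THEOREM 5.1

The matrices in Lemma B.2 have sign rank at most $k+1$, and at most $2$ when $d=1$. Their sign rank is also at most $4d^2$. Indeed, each row changes sign at most $2(d^2+d-1)$ times, so it is the sign of a polynomial of at most this degree in the column index. We combine three bounds.

*Prompt variation.* Take $k=\min\{K,\lfloor r/2\rfloor-1\}\ge2$ and $d=\lfloor1/(12\varepsilon)\rfloor$. The embedded annotator has rank at most $r$, so $T^\star=\Omega(\min\{K,r\}/\varepsilon^2)$.

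*Unknown model factors.* Take $k=K$ and $d=\max\{1,\lfloor\min\{\sqrt{r/8},\,1/(12\varepsilon)\}\rfloor\}$. The embedded rank is at most $4$ if $d=1$, and at most $8d^2\le r$ otherwise. Hence $T^\star=\Omega(\min\{K\sqrt r/\varepsilon,\ K/\varepsilon^2\})$.

*Annotator noise.* If $\nu<30\varepsilon$, then $K\nu^2/\varepsilon^2=O(K)$, which the previous bound covers. Otherwise use $N=1+2\lceil1/\nu\rceil\le5/\nu$ prompts, and put $\beta=3\varepsilon N\le1/2$. On one prompt, all models have score zero except model $i$, which beats each of them with probability $(1+\beta)/2$. Half of the other prompts have scores $B(1,\dots,K)$ and half have the negatives of these, with $B\to\infty$.

This annotator has rank at most two and noise at most $1/N\le\nu$. Model $i$ is dominant, with margins and Borda gaps $3\varepsilon$. The deterministic prompts carry no information about $i$, so Lemma B.3 gives $T^\star=\Omega(K\nu^2/\varepsilon^2)$.

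The largest of the three bounds is $\Omega(\mathcal T)$. □

### B.3 PROOF OF THEOREM 5.4

For (i), use the instances of Lemma B.2 with $k=K$ and $d=1$, which embed with rank at most $4$. A prompt-blind learner sees the experiment of Lemma B.3 with $\beta=1/n\le4\varepsilon$. This gives $T\ge K/(100\varepsilon^2)$.

For (ii), let $a=\lfloor(K/(4D))^{1/3}\rfloor$, which we may assume is positive. Put $v=4aD$ and $Q=av$.

*Construction.* Identify $k=aQ\le K$ of the models with the points of $\{0,\dots,a-1\}\times\mathbb Z_Q$. For integers $0\le c<v$ and $0\le d<Q$, the line $(c,d)$ consists of the $a$ points $(\xi,\ c\xi+d\bmod Q)$. There are $vQ$ lines, and each point lies on $v$ of them. Two different lines share at most one point, since $|(c-c')(\xi-\xi')|<Q$.

Each column of $Y$ is $+1$ on one line and $-1$ elsewhere. At the point $(\xi,\zeta)$, with $0\le\zeta<Q$, its entry is the sign of
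$$\tfrac12-(\zeta-c\xi-d)^2(\zeta-c\xi-d+Q)^2.$$
Place any remaining models at $(0,-2Q)$, where this expression is negative. It is a quartic in $(\xi,\zeta)$, so $Y$ has sign rank at most $15$ and embeds with rank at most $30$.

Under $P_0$, the columns are independent uniform lines. Under $P_i$, each is replaced independently, with probability $\beta=3\varepsilon$, by a uniform line through the point $i$. Then $\mathbb E(\mu_i-\mu_j)\ge2\beta(1-1/v)\ge4.5\varepsilon$ for $j\ne i$. With enough columns, $i$ is dominant with probability at least $0.99$, and so it is named with probability at least $0.89$.

*Information in the transcript.* Under $P_0$, given the transcript, the columns are independent and each is uniform on its consistent lines. Let $\psi_x(i)$ be the posterior probability that column $x$ contains the point $i$. The likelihood ratio of the transcript under $P_i$ against $P_0$ is
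$$\prod_x\big(1+\beta(Q\psi_x(i)-1)\big).$$
We have $\mathbb E_0\psi_x(i)=1/Q$, and $-\log(1+u)\le-u+u^2$ for $u\ge-1/2$. Hence the transcript laws satisfy

$$\sum_i\mathrm{KL}(P_0\|P_i)\le\beta^2Q^2\,\mathbb E_0\sum_x\Phi_x,\qquad\Phi_x=\sum_i\big(\psi_x(i)-1/Q\big)^2\le\|\psi_x\|^2.\tag{7}$$

For the uniform law on any set of at least $a$ lines, the vector $\psi$ of inclusion probabilities has $\|\psi\|^2\le2$. This is because $\|\psi\|^2$ is the expected intersection size of two independent lines from the set. The learner reads at most $2D\le v/2$ entries of each column. Call an entry $+1$ a *hit*. There are three cases.

- *No hit among $q\ge1$ entries.* At least $v$ lines are excluded, and they form a fraction $f\le q/Q\le1/2$ of all lines. If $\psi'$ is their inclusion vector, then $\psi_x-Q^{-1}\mathbf 1=f(\psi_x-\psi')$. Both vectors are nonnegative, so $\Phi_x\le4f^2\le2q/Q$. An unread column has $\Phi_x=0$.
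- *One hit.* Each miss excludes at most one line through the hit. At least $v/2\ge a$ lines remain, so $\Phi_x\le2$.
- *Two or more hits.* Here $\Phi_x\le a$.

A read in a column with no hit produces one with probability at most $2/Q$. So the expected number of columns with a hit is at most $2T/Q$. Each later read produces a second hit with probability at most $2/v$, and a column allows at most $2D$ reads. So the expected number of columns with two hits is at most $(2T/Q)(4D/v)=2T/(Qa)$. Adding the three cases gives $\mathbb E_0\sum_x\Phi_x\le8T/Q$.

By (7), the average divergence over the $k=aQ$ points is at most $8\beta^2T/a$. Since $k\ge4$, the average total variation distance is at least $0.89-1/4>0.6$. Pinsker's and Jensen's inequalities give $0.36\le4\beta^2T/a$, that is, $T\ge a/(100\varepsilon^2)$. □
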